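\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\htau}{\hat\tau}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\tgamma}{\tilde\gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}[prop]{Theorem}

\title{Debiased Inference of Average Partial Effects\\ with a Non-Smooth Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a debiased estimator of average partial effects in high-dimensional single-index models that needs one bounded derivative of the link, in place of the three used by \citet{hw18}, when one active covariate has a smooth conditional density. For monotone links with regular tails we find the exact sparsity threshold for $\sqrt n$-consistent estimation, link by link. It equals the familiar $k\log p\asymp\sqrt n$ if and only if the link has a locally square-integrable second derivative. For a link with a kink and a $\beta$-smooth density it is $k\log p\asymp n^{2\beta/(4\beta+1)}$.
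\end{abstract}

\paragraph{Introduction}
Debiasing is now the standard route to confidence intervals in regressions with more covariates than observations \citep{zz14,vdg14,jm14,aiw18}. \citet{hw18}, responding to \citet{wz20}, brought it to bear on average partial effects in single-index models. Their theorem asserts asymptotic linearity without a beta-min condition, and accommodates $k$-sparse coefficients with $k\log p=o(\sqrt n)$.

That theorem asks for a link with three bounded derivatives, and its weights are built from the second derivative. This excludes the Laplace link, the positive part $\max(t,0)$, and the linear probability model clipped to $[0,1]$ \citep{cmw23}. For the last two the second derivative is a sum of point masses, so the weights cannot be formed.

In this note we determine how much smoothness is needed. We extend the theorem to every Lipschitz link, provided that one active covariate has a smooth conditional density, and show that some such proviso is necessary. The remainder is governed by a modulus $\Omega$ attached to the link, and we prove a matching lower bound for each fixed monotone link with regular tails. One consequence is that a single kink makes average partial effects polynomially harder to estimate than coefficients. With a Lipschitz density, coefficients are $\sqrt n$-estimable up to $k\log p\asymp n^{1/2}$, and average partial effects only up to $k\log p\asymp n^{2/5}$.

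The data are $n$ independent copies of $(X,Y)\in[-1,1]^p\times\RR$, with $p\ge2$. The link $\Psi$ is known, fixed and Lipschitz, and $\psi$ is a bounded version of its derivative. Writing $\Psi_\vartheta(x)=\Psi(x^T\vartheta)$, and likewise for other functions of the index, the model and target are
\begin{equation}\label{eq:model}
\E[Y\mid X]=\Psi_\theta(X),\qquad \tau_j=T(\theta),\qquad T(\vartheta)=\vartheta_j\,\E\psi_\vartheta(X).
\end{equation}
The law of $(X,Y)$ may change with $n$. We write $\Pn$ for the sample average, $\xi=Y-\Psi_\theta(X)$ and $\lambda=\sqrt{\log(p)/n}$.

\paragraph{Background: Smoothness and Non-Linear Functionals}
Work since \citet{hw18} has developed in other directions. \citet{chiang18} treats many average partial effects at once in a logistic model. \citet{cns22} and \citet{cnqs21} debias general functionals with a learned Riesz representer, and reach non-linear ones by linearization. \citet{cgm23} study coefficients in binary models with smooth links. \citet{kong25} uses balancing weights for a binary treatment, with a link that has a bounded second derivative. In the linear model, \citet{cg17} show that the term $k\log(p)/n$ behind the usual sparsity condition is unavoidable when the design is unknown.

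Less is known without smoothness. \citet{cmw23} analyze the clipped linear model in fixed dimension. \citet{park24} debiases functionals in which a regression appears inside an indicator, after smoothing the indicator. Kernel smoothing also underlies the estimators of threshold coefficients of \citet{hor92} and \citet{fnz22}. We know of no earlier result that gives the optimal rate or sparsity threshold for $\tau_j$ with a non-smooth link.

The source of the difficulty is as follows. If a covariate has a smooth density, integration by parts \citep{pss89} shows that $T$ is differentiable even when $\psi$ jumps. Its gradient, however, then involves the density of the index and the conditional mean of $X$ at the jump. These are $p$ nonparametric quantities, and the error in estimating them multiplies the error of the pilot. We measure this product by a modulus of continuity in the manner of \citet{dl91} and \citet{donoho94}, and obtain an estimator from it by duality.

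\paragraph{Debiasing with a Lipschitz Link}
Let $\Sigma=\E[\psi_\theta^2XX^T]$. We assume that, for a constant $K$ and all unit vectors $v$,
\begin{equation}\label{eq:design}
|\theta_j|\le K,\qquad \E[\xi^4\mid X]\le K,\qquad \E(X^Tv)^4\le K,\qquad v^T\Sigma v\ge1/K.
\end{equation}
For $\beta\ge1$ and $l=\lceil\beta\rceil-1$, let $\norm{G}_{C^\beta}$ be the largest of $\norm{G}_\infty,\dots,\norm{G^{(l)}}_\infty$ and the $(\beta-l)$-H\"older constant of $G^{(l)}$ on $\RR$. Note that $\norm{G'}_\infty\le\norm{G}_{C^\beta}$. Smoothness may come from either of two sources.
\begin{itemize}
\item[(SL)] \emph{Smooth link.} The function $\psi$ has a bounded $\alpha$-H\"older derivative, for some $\alpha\in(0,1]$.
\item[(SC)] \emph{Smooth covariate.} We have $|\theta_1|\ge1/K$ and $\norm{\theta}_2\le K$, and $X_1$ has a density $f(\cdot\mid z)$ given $X_{-1}=z$ with $\norm{f(\cdot\mid z)}_{C^\beta}\le K$, for some $\beta\ge1$.
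\end{itemize}
Condition (SC) asks nothing more of the link. The other covariates may be discrete, and $j$ may or may not equal $1$. Under (SL) we put $\Omega(\eps)=\eps^{1+\alpha}$. Under (SC) we put
\begin{equation}\label{eq:modulus}
\Omega(\eps)=\eps^2+\sup\Big\{\int\psi\,G':\ \norm{G}_{L_2}\le\eps^2,\ \norm{G}_{C^\beta}\le\eps,\ \norm{G'}_{C^\beta}\le1\Big\},
\end{equation}
where $G$ ranges over functions supported in some interval of length two. In both cases $\Omega$ is nondecreasing, $\eps^2\le\Omega(\eps)\le C\eps$ for $\eps\le1$, and $\Omega(c\eps)\le c^2\Omega(\eps)$ for $c\ge1$.

We start from a pilot $\htheta$ whose error $\delta=\theta-\htheta$ lies in
\[
D=\{v:\ \norm{v}_2\le\eps,\ \norm{v}_1\le\eps^2/\lambda\}.
\]
For sparse $\theta$ we will have $\eps^2\asymp k\log(p)/n$. We also need a substitute $\phi$ for $\psi'$. Under (SL) we take $\phi=\psi'$. Under (SC) we take any $\phi$ with
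\begin{equation}\label{eq:phi}
\sup_t\norm{\phi}_{L_2[t,t+1]}\le\frac{C\,\Omega(\eps)}{\eps^2},\qquad
\Big|\int\psi\,G'+\int\phi\,G\Big|\le C_B\,\Omega(\eps)\,N(G)
\end{equation}
for every $B$ and every $G$ supported in an interval of length $B$, where $N(G)=\max\{\norm{G}_{C^\beta}/\eps,\norm{G'}_{C^\beta}\}$. We show below that such a $\phi$ exists and depends only on $(\Psi,\beta,\eps)$. With $\Delta_v=\Psi_{\htheta+v}-\Psi_{\htheta}$, the estimator is
\begin{equation}\label{eq:est}
\begin{gathered}
\htau_j=\Pn\big[\htheta_j\psi_{\htheta}+\hgamma\,(Y-\Psi_{\htheta})\big],\qquad
\hgamma=\operatorname*{argmin}_{\gamma\in\RR^n}\big\{I(\gamma)^2+n^{-2}\norm{\gamma}_2^2\big\},\\
I(\gamma)=\sup_{v\in D}\big|\hat b^Tv-\Pn\gamma\Delta_v\big|,\qquad
\hat b=\Pn\big[\htheta_j\phi_{\htheta}X+\psi_{\htheta}\,e_j\big].
\end{gathered}
\end{equation}
This is the augmented minimax estimator of \citet{hw18,hw21} with two changes. The function $\phi$ replaces $\psi'$, and the regression errors $\Delta_v$ are balanced over $D$ without being linearized. With $b=\E\hat b$, its error is exactly
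\begin{equation}\label{eq:error}
\begin{aligned}
\htau_j-\tau_j={}&(\Pn-\E)\htheta_j\psi_{\htheta}+\Pn\hgamma\xi+\big[\Pn\hgamma\Delta_\delta-\hat b^T\delta\big]\\
&+(\hat b-b)^T\delta+\big[T(\htheta)+b^T\delta-T(\theta)\big].
\end{aligned}
\end{equation}
The weights control the second and third terms. The two bounds in \eqref{eq:phi} control the fourth and fifth.

\begin{theo}\label{theo:main}
Assume \eqref{eq:model}, \eqref{eq:design}, and either (SL) or (SC). Let $\eps\to0$, and let $\htheta$ be deterministic with $\theta-\htheta\in D$. Then
\begin{equation}\label{eq:rate}
\htau_j-\tau_j=O_P\big(n^{-1/2}+\Omega(\eps)\big).
\end{equation}
Let $g=\Sigma^{-1}\nabla T(\theta)$ and $\gamma^\star(x)=\psi_\theta(x)\,x^Tg$. Suppose also that $\Omega(\eps)=o(n^{-1/2})$, that $\sqrt n\,\eps\to\infty$, and that some $\bar g$ satisfies $\norm{\bar g-g}_2\to0$ and $\norm{\bar g}_1=o(\sqrt n\,\eps^2/\lambda)$. Then
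\begin{equation}\label{eq:linear}
\htau_j-\tau_j=\Pn\iota+o_P(n^{-1/2}),\qquad \iota=\theta_j\psi_\theta-\tau_j+\gamma^\star\xi,
\end{equation}
and the sample variance $\hat V$ of the summands of $\htau_j$ is $\E\iota^2+o_P(1)$.
\end{theo}

Since $\E\iota^4$ is bounded, \eqref{eq:linear} justifies the usual Wald interval whenever $\E\iota^2$ stays away from zero. The theorem holds along every sequence of laws and pilots, and hence uniformly. By conditioning, it applies to a pilot fitted on independent data whose error lies in $D$ with probability tending to one. Cross-fitting then restores the full sample \citep{dml18}. The rate \eqref{eq:rate} needs no sparsity of $g$.

Our second result shows that $\Omega$ is the right quantity. We call $\rho_n$ the minimax rate over a class if two things hold. Some estimator has error $O_P(\rho_n)$ uniformly over the class. For some $c>0$ and all large $n$, every estimator errs by at least $c\rho_n$, with probability at least $1/4$, under some law in the class.

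\begin{theo}\label{theo:sharp}
Let $\Psi$ be Lipschitz, nondecreasing and nonconstant, with $\psi$ Lipschitz on $(-\infty,-R]$ and on $[R,\infty)$ for some $R$. Fix $\beta\ge1$, $\nu<1/2$ and a sufficiently large $K$. Let $\mathcal P_n$ consist of the laws satisfying \eqref{eq:model}, \eqref{eq:design}, (SC) and $\norm{\theta}_0\le k$. Suppose that $p\to\infty$, $3\le k\le p^\nu$ and $\eps_*=\sqrt{k\log(p)/n}\to0$.
\begin{itemize}
\item[(a)] If $k\log p=O(\sqrt n)$, the minimax rate for $\tau_j$ over $\mathcal P_n$ is $n^{-1/2}+\Omega(\eps_*)$.
\item[(b)] An estimator of $\tau_j$ that is $\sqrt n$-consistent uniformly over $\mathcal P_n$ exists if and only if $\Omega(\eps_*)=O(n^{-1/2})$.
\end{itemize}
The upper bounds are attained by \eqref{eq:est}, with an $\ell_1$-penalized pilot fitted on half the sample and $\eps\asymp\eps_*$.
\end{theo}

The lower bounds use outcomes with two values, which may be taken to be $0$ and $1$ whenever $0<\Psi<1$. We do not claim them for the submodel with binary outcomes when $\Psi$ reaches $0$ or $1$.

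It remains to compare assumptions with Theorem 1 of \citet{hw18}, whose links satisfy (SL) with $\alpha=1$. In that case, on letting $\sqrt n\eps^2\to0$ slowly, our conditions read
\[
\norm{\delta}_2=o(n^{-1/4}),\qquad \norm{\delta}_1=o(1/\sqrt{\log p}),\qquad \norm{\bar g}_1=o(\sqrt{n/\log p}).
\]
We use the moment and eigenvalue bounds \eqref{eq:design} where they assume that $\gamma^\star$ is bounded. Their $\ell_1$ conditions have no factor $\sqrt{\log p}$, but this traces to an application of Massart's lemma with $n$ in place of $\sqrt n$. Part (b) below shows that their statement needs a correction. Part (a) shows that, without (SC), the H\"older exponent of the link cannot be lowered from three at no cost.

\begin{prop}\label{prop:needed}
(a) For each $\alpha\in(0,1]$ there is an increasing link satisfying (SL) for which Theorem \ref{theo:sharp}(a) holds with $j=1$ and $\Omega(\eps)=\eps^{1+\alpha}$, once (SC) is deleted from the definition of $\mathcal P_n$.

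(b) Let $\Psi(t)=t$, $j=1$, $p=n^2$, $|Y|\le1$, $\E X=0$ and $\htheta=0$. No estimator is $\sqrt n$-consistent along all sequences of laws with $\norm{\delta}_1\to0$, $\E(X^T\delta)^2=o(n^{-1/2})$ and $\norm{g}_1=O(1)$.
\end{prop}

\paragraph{Examples}
We now evaluate \eqref{eq:modulus} in three cases. Let $\kappa$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$, and let $\kappa_h=h^{-1}\kappa(\cdot/h)$.

\emph{Two square-integrable derivatives.} If $\psi$ has a weak derivative with $\sup_t\norm{\psi'}_{L_2[t,t+1]}<\infty$, integration by parts gives $\Omega(\eps)\asymp\eps^2$, and we may take $\phi=\psi'$. Conversely, suppose $\liminf_{\eps\to0}\Omega(\eps)/\eps^2=B<\infty$. For any smooth $G$ of unit $L_2$ norm supported in an interval of length two, $\eps^2G$ is admissible in \eqref{eq:modulus} for small $\eps$. Hence $|\int\psi G'|\le B$, and $\psi$ has such a weak derivative. Thus, among the links of Theorem \ref{theo:sharp}, the threshold is $k\log p\asymp\sqrt n$ exactly when $\Psi''$ is locally square-integrable. For all others, $\Omega(\eps)/\eps^2\to\infty$.

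\emph{Kinks.} Let $\psi=\psi_0+\sum_lc_l1\{t>t_l\}$, with $\psi_0$ Lipschitz and a finite, nonempty set of jumps. Put $h=\eps^{2/(2\beta+1)}$ and $\phi=\psi_0'+\sum_lc_l\kappa_h(\cdot-t_l)$. The local $L_2$ norms of $\phi$ are $O(h^{-1/2})$, and Taylor's theorem gives $|\int\psi G'+\int\phi G|\le Ch^\beta\norm{G}_{C^\beta}$. So $\Omega(\eps)\le C(\eps^2h^{-1/2}+\eps h^\beta)$. In the other direction, a smooth bump at $t_1$ of width $h$ and height $c\eps h^\beta$ is admissible, because $h\ge\eps$. It gives $\int\psi G'=-c_1G(t_1)+O(\eps^2)$. Therefore this $\phi$ satisfies \eqref{eq:phi}, and
\[
\Omega(\eps)\asymp\eps^{(4\beta+1)/(2\beta+1)},\qquad\text{with threshold}\qquad k\log p\asymp n^{2\beta/(4\beta+1)}.
\]
The exponent is below $1/2$ for every finite $\beta$. The coefficient suffers no such loss. With $\hat b=e_j$, the third and fourth steps of the proof below show that $\htheta_j+\Pn\hgamma(Y-\Psi_{\htheta})$ estimates $\theta_j$ with error $O_P(n^{-1/2}+\eps^2)$.

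\emph{Arbitrary Lipschitz links.} Comparing $G'$ with $G'*\kappa_h$ gives $\norm{G'}_{L_1}\le C(\norm{G}_{L_2}/h+h^{\beta-1}\norm{G}_{C^\beta})$. Taking $h=\eps^{1/\beta}$ yields $\Omega(\eps)\le C\eps^{2-1/\beta}$. So $k\log p=O(n^{(\beta-1)/(2\beta-1)})$ always suffices in Theorem \ref{theo:sharp}(b).

The problem \eqref{eq:est} is convex in $\gamma$, but we do not claim that it can be solved in polynomial time for every link. For kinked links and sub-Gaussian designs a quadratic program does as well, as we verify at the end of the next proof.

\paragraph{Proof of Theorem \ref{theo:main}.}
Write $\Omega=\Omega(\eps)$. Constants do not depend on $n$, and $n$ is taken large. We use two standard inequalities. First, since $\norm{X}_\infty\le1$, symmetrization and the sub-Gaussian maximal inequality give
\begin{equation}\label{eq:max}
\E\norm{(\Pn-\E)\,aX}_\infty\le C\lambda\norm{a}_{L_2}
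\end{equation}
for any square-integrable $a(X,Y)$, and the same bound holds for the Rademacher average of $aX$. Second, applying $B$-Lipschitz maps that vanish at zero to the summands of a Rademacher process multiplies its expected absolute supremum by at most $2B$. This is the contraction inequality \citep[Theorem 4.12]{lt91}.

Our first step is to record some continuity properties. Let $\norm{\vartheta-\theta}_2\to0$. We claim that for each $\sigma>0$ there is a fixed Lipschitz function $\tilde\psi$, bounded by $\norm{\psi}_\infty$, with
\begin{equation}\label{eq:cont}
\norm{\tilde\psi_\vartheta-\psi_\vartheta}_{L_4}\le\sigma,\qquad
\norm{\psi_\vartheta-\psi_\theta}_{L_4}\to0,\qquad
\norm{\nabla T(\vartheta)-\nabla T(\theta)}_2\to0,
\end{equation}
and that $\norm{\nabla T(\theta)}_2\le C$. Under (SL) this is immediate, with $\tilde\psi=\psi$.

Under (SC), let $\mu$ be the law of $X$ after $X_1$ is replaced by an independent uniform variable on $[-1,1]$. The law of $X$ has $\mu$-density $2f\le2K$, and $\norm{x^Tv}_{L_4(\mu)}\le C\norm{v}_2$. Under $\mu$, the index $x^T\vartheta$ has a bounded density and a bounded second moment. A mollification $\tilde\psi$ of $\psi$ therefore gives the first claim, under $\mu$ as well as under the true law. The second follows under both, because $\norm{\tilde\psi_\vartheta-\tilde\psi_\theta}_{L_4(\mu)}\le C_\sigma\norm{\vartheta-\theta}_2$. Next, for any $a(x)$ that is Lipschitz in $x_1$, integration by parts gives
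\[
\vartheta_1\,\E[a\psi_\vartheta]=-2\int\partial_1(af)\,\Psi_\vartheta\,d\mu .
\]
For $a=1$ the right side has gradient $-2\int\partial_1f\,\psi_\vartheta\,x\,d\mu$, which proves the claims about $\nabla T$. Subtracting the identities at $\vartheta$ and $\htheta$, and using that $\Psi$ is Lipschitz, also gives
\begin{equation}\label{eq:parts}
\big|\E[a(\psi_\vartheta-\psi_{\htheta})]\big|\le C\norm{\vartheta-\htheta}_2\big(\norm{a}_{L_2(\mu)}+\norm{\partial_1a}_{L_2(\mu)}\big).
\end{equation}
Under (SL), \eqref{eq:parts} holds with $\norm{a}_{L_2}$ as the last factor.

Our second step is to construct $\phi$ and show that
\begin{equation}\label{eq:taylor}
\norm{\phi_{\htheta}}_{L_2}\le C\Omega/\eps^2,\qquad
\sup_{\norm{v}_2\le\eps}\big|T(\htheta+v)-T(\htheta)-b^Tv\big|\le C\Omega .
\end{equation}
By \eqref{eq:parts}, $v_j\E[\psi_{\htheta+v}-\psi_{\htheta}]=O(\eps^2)$. So the second bound reduces to $|\E W|\le C\Omega$, where $W=\psi_{\htheta+v}-\psi_{\htheta}-\phi_{\htheta}X^Tv$. Under (SL) this is Taylor's theorem, and the first bound is trivial.

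Assume (SC). For an integer $l$, let $V_l$ be the space of $G$ supported in $[l-1,l+1]$ with $N(G)<\infty$. Give $L_2[l-1,l+1]\times V_l$ the norm $\max\{\norm{G_1}_{L_2}/\eps^2,N(G_2)\}$. By \eqref{eq:modulus}, the functional $(G,G)\mapsto\int\psi G'$ has norm at most $\Omega$ on the diagonal. Extend it by the Hahn--Banach theorem, and represent its restriction to the first factor by $-\phi_l$. Then
\[
\norm{\phi_l}_{L_2}\le\Omega/\eps^2,\qquad \Big|\int\psi G'+\int\phi_lG\Big|\le\Omega N(G)\quad\text{for }G\in V_l .
\]
Take a smooth partition of unity $\chi_l=\chi_0(\cdot-l)$ with $\chi_0$ supported in $[-1,1]$. Since $N(\chi_lG)\le CN(G)$, the function $\phi=\sum_l\chi_l\phi_l$ satisfies \eqref{eq:phi}.

Now let $\phi$ be any function satisfying \eqref{eq:phi}, and condition on $X_{-1}=z$. The index $X^T\htheta$ has a bounded density on an interval of bounded length. Hence $\E[\phi_{\htheta}^2\mid z]\le C\Omega^2/\eps^4$, which gives the first bound in \eqref{eq:taylor}. Put $u=z^Tv_{-1}$ and $d=|u|+|v_1|$. We claim that
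\begin{equation}\label{eq:condW}
|\E[W\mid z]|\le C\Omega\,(1+d^2/\eps^2).
\end{equation}
This suffices, because $\E d^2\le C\eps^2$. If $d>1$, the left side is at most $C+Cd\,\Omega/\eps^2$, and the claim follows from $\Omega\ge\eps^2$.

Suppose $d\le1$, and take $\htheta_1>0$ by symmetry. Let $F_t$ be the conditional distribution function of $X^T(\htheta+tv)$. Its derivative in $t$ is
\[
\dot F_t(y)=-\frac{f(w\mid z)\,(u+v_1w)}{\htheta_1+tv_1},\qquad w=\frac{y-z^T\htheta_{-1}-tu}{\htheta_1+tv_1}.
\]
For $t\in[0,1]$ these functions are supported in a common interval of bounded length. They satisfy $\norm{\dot F_t}_{C^\beta}\le Cd$ and, as $f$ is Lipschitz, $\norm{\dot F_t-\dot F_0}_\infty\le Cd^2$. Thus $G=F_1-F_0$ has $\norm{G}_{C^\beta}\le Cd$ and $\norm{G-\dot F_0}_\infty\le Cd^2$. Also $\norm{G'}_{C^\beta}\le C$, since $G'$ is a difference of two rescaled copies of $f$. Finally,
\[
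\E[W\mid z]=\int\psi G'+\int\phi\dot F_0=\Big(\int\psi G'+\int\phi G\Big)-\int\phi\,(G-\dot F_0).
\]
By \eqref{eq:phi} this is at most $C\Omega(1+d/\eps)+C\Omega d^2/\eps^2$ in absolute value, proving \eqref{eq:condW} and \eqref{eq:taylor}. Combining \eqref{eq:taylor} with \eqref{eq:cont}, we also get
\begin{equation}\label{eq:b}
\norm{b-\nabla T(\theta)}_2\le C\Omega/\eps+o(1),\qquad\text{so that}\qquad\norm{b}_2\le C.
\end{equation}

Our third step is to exhibit weights with small imbalance. The function $\gamma^\star$ may be as rough as $\psi$, so we use a smoothed version. Let $M=\E[\tilde\psi_{\htheta}\psi_{\htheta}XX^T]$. By \eqref{eq:design} and \eqref{eq:cont}, $\norm{M-\Sigma}_{\rm op}\le C\sigma+o(1)$. So for small $\sigma$ the vector $\tilde g=M^{-1}b$ has bounded Euclidean norm. Set $\tgamma(x)=\tilde\psi_{\htheta}(x)\,x^T\tilde g$. Then $\E[\tgamma\psi_{\htheta}X]=b$, and for $v\in D$,
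\[
\big|\E\tgamma\Delta_v-b^Tv\big|=\Big|\int_0^1\E\big[\tgamma\,X^Tv\,(\psi_{\htheta+tv}-\psi_{\htheta})\big]dt\Big|\le C_\sigma\eps^2 .
\]
Here we applied \eqref{eq:parts} to $a=\tgamma\,x^Tv$, for which the last factor is at most $C_\sigma\norm{v}_2$ by the fourth-moment bound.

For the fluctuations, note that $\tgamma(X_i)\Delta_v(X_i)$ is a $\norm{\psi}_\infty$-Lipschitz function of $\tgamma(X_i)X_i^Tv$ that vanishes at zero. Symmetrization, contraction, \eqref{eq:max} and \eqref{eq:taylor} give
\begin{equation}\label{eq:fluct}
\E\sup_{v\in D}|(\Pn-\E)\tgamma\Delta_v|\le C\eps^2,\qquad \E\sup_{v\in D}|(\hat b-b)^Tv|\le C\Omega .
\end{equation}
Therefore $\E I(\tgamma)\le C_\sigma\Omega$.

Our fourth step is to deduce \eqref{eq:rate}. Fix a small $\sigma$. The optimality of $\hgamma$ gives
\begin{equation}\label{eq:basic}
I(\hgamma)^2+n^{-1}\Pn\hgamma^2\le I(\tgamma)^2+n^{-1}\Pn\tgamma^2=O_P(\Omega^2+n^{-1}).
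\end{equation}
The first term of \eqref{eq:error} is $O_P(n^{-1/2})$. Given the covariates, the second is centered with variance at most $Cn^{-1}\Pn\hgamma^2$. The third is bounded by $I(\hgamma)$. The last two are $O_P(\Omega)$ by \eqref{eq:fluct} and \eqref{eq:taylor}. This proves \eqref{eq:rate}.

Our last step is to prove \eqref{eq:linear}. Let $\sigma\to0$ so slowly that $C_\sigma\Omega=o(n^{-1/2})$. Then $I(\tgamma)=o_P(n^{-1/2})$ and $I(\hgamma)=O_P(n^{-1/2})$. Since $\Omega/\eps\to0$, \eqref{eq:b} gives $\norm{\tilde g-g}_2\to0$, and so $\norm{\tgamma-\gamma^\star}_{L_2}\to0$. Put
\[
t=\min\Big\{\frac{\eps}{1+\norm{\bar g}_2},\ \frac{\eps^2}{\lambda\norm{\bar g}_1}\Big\},\qquad
\eta=\frac{\Delta_{t\bar g}}{t}=x^T\bar g\int_0^1\psi_{\htheta+st\bar g}\,ds .
\]
By hypothesis $\sqrt n\,t\to\infty$, and by \eqref{eq:cont}, $\norm{\eta-\gamma^\star}_{L_2}\to0$. As $t\bar g\in D$, we have $|\Pn(\hgamma-\tgamma)\eta|\le(I(\hgamma)+I(\tgamma))/t=o_P(1)$. Rearranging \eqref{eq:basic},
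\begin{align*}
nI(\hgamma)^2+\Pn(\hgamma-\tgamma)^2&\le nI(\tgamma)^2-2\Pn(\hgamma-\tgamma)\tgamma\\
&\le o_P(1)+\tfrac12\Pn(\hgamma-\tgamma)^2+2\Pn(\eta-\tgamma)^2 .
\end{align*}
Thus $I(\hgamma)=o_P(n^{-1/2})$ and $\Pn(\hgamma-\gamma^\star)^2=o_P(1)$. The last three terms of \eqref{eq:error} are now $o_P(n^{-1/2})$. By Chebyshev's inequality, the first two equal $(\Pn-\E)\theta_j\psi_\theta$ and $\Pn\gamma^\star\xi$ up to $o_P(n^{-1/2})$. This is \eqref{eq:linear}. Moreover $\norm{\Delta_\delta}_\infty\le C\eps^2/\lambda\to0$, so the centered summands of $\htau_j$ differ from $\iota$ by $o_P(1)$ in empirical mean square. Since $\E\iota^4\le C$, the claim about $\hat V$ follows. \qed

\medskip
To obtain the quadratic program mentioned above, assume (SC), a kinked link, $\eps=O(n^{-1/4})$, and that $X^Tv$ is sub-Gaussian uniformly over unit $v$. Replace $I(\gamma)$ by $(\eps^2/\lambda)\norm{\hat b-\Pn\gamma\psi_{\htheta}X}_\infty$, and constrain $\max_i|\gamma_i|\le\log n$. The weights $\tgamma$ are feasible with probability tending to one, and $\E I(\tgamma)\le C\Omega$ by \eqref{eq:max}. The proof goes through with $\eta=\psi_{\htheta}x^T\bar g$, except that the third term of \eqref{eq:error} gains an error of at most $\log(n)\,\Pn|\Delta_\delta-\psi_{\htheta}X^T\delta|$. Given $X_{-1}$, define $d$ as before with $v=\delta$. The quantity being averaged is $O(d^2)$, except on an event of probability $O(d)$, where $X^T\htheta$ is within $d$ of a jump and it is $O(d)$. The added error is therefore $O_P(\eps^2\log n)=o_P(\Omega)$, and all conclusions stand.

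\paragraph{Proof of Theorem \ref{theo:sharp}.}
For the upper bounds we need only supply a pilot. We use the convex matching loss of \citet{ahw95} and a truncation argument like that of \citet{nrwy12}. Halving the sample affects only constants. Let $\htheta$ minimize
\[
\Pn\Big[\int_0^{X^T\vartheta}\Psi(t)\,dt-YX^T\vartheta\Big]+2C_0\lambda\norm{\vartheta}_1 .
\]
The variable $\norm{\Pn X\xi}_\infty$ has mean $O(\lambda)$ by \eqref{eq:max}, and variance $O(1/n)$ by the Efron--Stein inequality. For large $C_0$ it is thus at most $C_0\lambda$ with probability tending to one. On that event the objective is coercive. With $v=\htheta-\theta$ and $J$ the support of $\theta$, the optimality condition gives
\[
0\le B(v):=\Pn\big[(\Psi_{\theta+v}-\Psi_\theta)X^Tv\big]\le C_0\lambda\big(3\norm{v_J}_1-\norm{v_{J^c}}_1\big).
\]
Hence $\norm{v}_1\le4\sqrt k\norm{v}_2$ and $B(v)\le3C_0\eps_*\norm{v}_2$. As $\Psi$ is monotone, both inequalities persist when $v$ is shrunk toward zero.

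Let $t=C_1\eps_*$, and consider all $v$ with $\norm{v}_2=t$ and $\norm{v}_1\le4\sqrt k\,t$. Clipping $X^Tv$ at $\pm Ht$ can only decrease each summand of $B(v)$. Since $\psi\ge\psi^2/\norm{\psi}_\infty$ almost everywhere, \eqref{eq:design} and \eqref{eq:cont} show that the clipped summand has mean at least
\[
t^2\big\{(K\norm{\psi}_\infty)^{-1}-K\norm{\psi}_\infty H^{-2}-o(1)\big\}\ge2ct^2
\]
for a large constant $H$, where $c>0$ does not depend on $C_1$. The clipped summand is a $CHt$-Lipschitz function of $X^Tv$. By contraction and \eqref{eq:max}, its average deviates from its mean by $O_P(t^2\eps_*)$ uniformly in $v$. So $B(v)\ge ct^2$ for all such $v$, with probability tending to one. For $C_1>3C_0/c$ this forces $\norm{\htheta-\theta}_2\le C_1\eps_*$, and then $\norm{\htheta-\theta}_1\le4C_1\eps_*^2/\lambda$. Theorem \ref{theo:main}, with $\eps$ a constant multiple of $\eps_*$, gives both upper bounds.

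We turn to the lower bounds. As in \citet{cg17}, we hide a perturbation of the coefficients and a perturbation of the design on the same random support. Our design perturbation is non-linear, so we begin with a general testing bound.

Write an observation as $(O,Z)$. Under a law $Q$, let $Z$ have $p'$ i.i.d.\ coordinates and be independent of $O$. For each set $A$ of $m$ coordinates, let $P_A$ have $Q$-density $\ell_A=\ell(O,Z_A)$, where $\ell$ is symmetric in $Z_A$ and $\E_Q[\ell_A\mid O]=1$. Let $\bar P$ be the uniform mixture of the $P_A^n$. Then
\begin{equation}\label{eq:test}
1+\chi^2(\bar P,Q^n)\le\exp\Big\{\frac{m^2}{p'}\exp\Big(\frac nm\chi^2(P_A,Q)\Big)\Big\}.
\end{equation}
To see this, take the Hoeffding decomposition of $\ell_A-1$ given $O$ \citep{es81}. Let $s_i$ be the common mean square of its components of order $i\ge1$. If $|A\cap A'|=l$, then
\[
\E_Q[\ell_A\ell_{A'}]-1=\sum_i\binom li s_i\le\frac lm\sum_i\binom mi s_i=\frac lm\,\chi^2(P_A,Q).
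\]
So the left side of \eqref{eq:test} is at most $\E\exp(nl\chi^2(P_A,Q)/m)$, with $l$ hypergeometric. This is at most the same expectation for a binomial$(m,m/p')$ variable \citep[Theorem 4]{hoeffding63}, which gives \eqref{eq:test}.

We will use scales $r\le c_0\eps_*$ with $nr^4=O(1)$, where $c_0$ is a small constant. Take $m=\lceil nr^2/(3c_0^2\log p)\rceil$. Then $m\le\lceil k/3\rceil\le k-2$, $mr^2\to0$ and $nr^2/m\le3c_0^2\log p$. Since $m\le p^\nu$, for $p'\ge p-2$ and small enough $c_0$, \eqref{eq:test} shows that
\begin{equation}\label{eq:hide}
\chi^2(P_A,Q)\le Cr^2\quad\Longrightarrow\quad \mathrm{TV}(\bar P,Q^n)\to0 .
\end{equation}
The constants $C$ to which we apply this do not depend on $c_0$. We conclude each time by Le Cam's argument. If two mixtures are within $1/2$ in total variation, and $\tau_j$ is constant on each, then every estimator errs by half the gap with probability at least $1/4$ under some component.

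Next we fix a base model. Enlarge $R$ so that $\Psi$ is nonconstant on $[-R,R]$, and let $L=2R+8$. Let $X_1$ have density $f_0(w)\propto\exp(-1/(1-w^2))$ on $(-1,1)$, and let the other coordinates be independent and uniform on $[-1,1]$. Put $U=LX_1$ if $j=1$, and $U=LX_1+X_j$ otherwise. Let $O=(X_1,X_j,Y)$, let $Z$ collect the other covariates, and put
\[
S=\sqrt{3/m}\,\sum_{l\in A}Z_l .
\]
Then $\E S^2=1$ and $|rS|\le r\sqrt{3m}\to0$. The density $p_m$ of $S$ is bounded below on $[0,1]$ uniformly in $m$. Indeed, it is continuous and positive there for each $m$, and converges uniformly to the normal density by the local limit theorem. Given that the index equals $t$, let $Y$ have mean $\Psi(t)$ and take two fixed values that strictly enclose $\Psi([-L-2,L+2])$. Its probabilities $\pi(y\mid t)$ are affine in $\Psi(t)$ and bounded away from zero.

Every design below has density between $1/2$ and $3/2$ relative to the base design, and every index has the form $\theta_1X_1+y$ with $\theta_1=L+o(1)$ and $|y|\le2$. The fourth-moment bound in \eqref{eq:design} is then inherited from the base design. For the eigenvalue bound, the set of $|w|\le1/2$ with $\psi(\theta_1w+y)\ge c$ has measure bounded below, for a small $c>0$. Hence
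\[
\int f_0(w)\,\psi(\theta_1w+y)^2\,(v_1w+u)^2\,dw\ge c'(v_1^2+u^2).
\]
Taking $u=X_{-1}^Tv_{-1}$ and averaging gives $v^T\Sigma v\ge c''\norm{v}_2^2$. Each conditional density of $X_1$ will have bounded $C^\beta$ norm. So all our laws lie in $\mathcal P_n$ once $K$ is large.

The lower bound $n^{-1/2}$ comes from two points in the base design. If $j\ne1$, compare $\theta_j=0$ with $\theta_j=c/\sqrt n$, and use $\E\psi_\theta\ge c'$. If $j=1$, compare $\theta_1=L$ with $\theta_1=L+c/\sqrt n$, and use that $\tau_1=\int\psi(t)f_0(t/\theta_1)\,dt$ has positive derivative at $L$. In both cases the $\chi^2$ divergence is at most $Cc^2/n$ per observation.

We now come to the main construction. Let $r=c_0\min(\eps_*,n^{-1/4})$, and let $G$ be admissible in the definition of $\Omega(r)$. If its supporting interval misses $[-R,R]$, then $\int\psi G'=O(r^2)=O(n^{-1/2})$, which is already covered. So suppose $G$ is supported in $[-R-2,R+2]$. With $\kappa$ now a smooth probability density supported in $[0,1]$, define
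\[
q(u,s)=\frac{\partial}{\partial s}\Big[\frac{\kappa(s)\,G(u+rs)}{r}\Big]=\frac{\kappa'(s)}{r}\,G(u+rs)+\kappa(s)\,G'(u+rs).
\]
The three constraints in \eqref{eq:modulus}, together with $\norm{G'}_\infty\le r$, give
\begin{equation}\label{eq:q}
\begin{gathered}
\norm{q(\cdot,s)}_{C^\beta}\le C,\qquad \norm{q(\cdot,s)}_{L_2}\le Cr,\\
\int q(u,s)\,ds=0,\qquad \int q(t-rs,s)\,ds=G'(t).
\end{gathered}
\end{equation}
Let $P_A^\pm$ have index $U+rS$ and design density
\[
f_0(x_1)\pm c\,q(U,S)/p_m(S),
\]
taken with respect to Lebesgue measure in $x_1$ and the uniform law in the other coordinates. The perturbation integrates to zero, and vanishes unless $|x_1|\le1/2$ and $S\in[0,1]$. For small $c$ it is therefore a design of the kind described above. By the last identity in \eqref{eq:q}, the two targets, which do not depend on $A$, differ by
\[
\frac{2c\,\theta_j}{L}\iint\psi(u+rs)\,q(u,s)\,ds\,du=\frac{2c\,\theta_j}{L}\int\psi\,G',\qquad \theta_j\in\{1,L\}.
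\]

Let $Q^\pm$ give $O$ its marginal law under $P_A^\pm$, with $Z$ uniform and independent of $O$. The density of $Q^\pm$ is at least a constant times $f_0$, and it is the average over $S$ of the density of $P_A^\pm$. The latter differs from $f_0(x_1)\pi(y\mid U)$ by at most $C(rf_0|S|+|q|)$. Bounding a variance by a second moment and using \eqref{eq:q}, we get $\chi^2(P_A^\pm,Q^\pm)\le Cr^2$. So \eqref{eq:hide} applies to both signs. Since $\int q\,ds=0$, the densities of $Q^+$ and $Q^-$ differ by
\[
2c\int q(U,s)\big[\pi(y\mid U+rs)-\pi(y\mid U)\big]ds,
\]
which has $L_2$ norm $O(r^2)$ and vanishes for $|x_1|>1/2$. Thus $\chi^2(Q^+,Q^-)\le Cr^4\le Cc_0^4/n$. For small $c_0$ and large $n$, the two mixtures are within $1/2$ in total variation. Optimizing over $G$, we obtain a lower bound of order
\begin{equation}\label{eq:lower}
n^{-1/2}+\Omega\big(\min(\eps_*,n^{-1/4})\big).
\end{equation}
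This proves (a).

For necessity in (b), pass to a subsequence along which $\sqrt n\,\Omega(\eps_*)\to\infty$. By (a) we may assume $\sqrt n\eps_*^2\to\infty$. If $\Omega(\eps)/\eps^2\to\infty$ as $\eps\to0$, then \eqref{eq:lower} finishes the proof. Otherwise, by our first example, $\psi$ has a locally square-integrable weak derivative.

In that case take $r^2=B/\sqrt n$, for an arbitrary constant $B$. Let $\zeta=\operatorname{sign}(S)/\E|S|$, which is bounded, centered and satisfies $\E\zeta S=1$. Let $P_A^\pm$ have design density $f_0(x_1)(1\pm rx_j\zeta)$ and index $U\mp r^2X_j+rS$, and define $Q^\pm$ as before. Again $\chi^2(P_A^\pm,Q^\pm)\le Cr^2$. For $F=\Psi$ or $F=\psi$, the function $F'$ is locally square-integrable, so it varies continuously in local $L_2$ under affine changes of its argument. Writing $\E_S$ for the average over $S$, we therefore have, in mean square over $(X_1,X_j)$,
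\begin{align*}
\E_SF(U\mp r^2X_j+rS)&=\E_SF(U+rS)\mp r^2X_jF'(U)+o(r^2),\\
\pm rX_j\,\E_S\big[\zeta F(U\mp r^2X_j+rS)\big]&=\pm r^2X_jF'(U)+o(r^2).
\end{align*}
The signed terms cancel in the sum. With $F=\Psi$ this gives $\chi^2(Q^+,Q^-)=o(r^4)=o(1/n)$. With $F=\psi$ it shows that the two values of $\E\psi_\theta$ agree up to $o(r^2)$. These values are bounded below, and the two values of $\theta_j$ differ by $2r^2$. So the targets differ by at least $cB/\sqrt n$, while the total variation between the mixtures tends to zero. As $B$ is arbitrary, (b) follows. \qed

\paragraph{Proof of Proposition \ref{prop:needed}.}
For (a), choose $\psi\ge1$ satisfying (SL), equal to $1+|t-1|^{1+\alpha}$ near $1$ and equal to $1$ near $-1$. The pilot analysis above also holds under (SL), so Theorem \ref{theo:main} gives the upper bound. The lower bound $n^{-1/2}$ is inherited from Theorem \ref{theo:sharp}.

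Take $r$, $m$ and $S$ as in the main construction, and let $X_1$ be a random sign independent of $Z$. Let $P_A$ have index $X_1+rS$, and let $P_0$ have index $X_1$. Their targets differ by $r^{1+\alpha}\E|S|^{1+\alpha}/2$. With $Q$ formed from $P_A$ as before, $\chi^2(P_A,Q)\le Cr^2$. Since $\E S=0$ and $\psi$ is Lipschitz, $\chi^2(Q,P_0)\le Cr^4$. Now \eqref{eq:hide} and Le Cam's argument give (a).

For (b), let $Q$ make $X_1$, $Y$ and the coordinates of $Z=X_{-1}$ independent random signs, so that $\theta=0$. Put
\[
m=\lfloor1/\lambda\rfloor,\qquad \rho=c\lambda,\qquad a=(\log p)^{-1/3},\qquad S_A=\sum_{l\in A}Z_l,
\]
and let $P_A$ have $Q$-density
\[
\ell_A=(1+\rho X_1S_A)\big\{1+Y(aS_A/m-a\rho X_1)\big\}.
\]
Under $P_A$ we have $\E X=0$, and the model holds with $\theta=(a/m)1_A-a\rho\,e_1$. Direct calculation gives $\norm{\theta}_1\to0$, $\E(X^T\theta)^2\le a^2/m=o(n^{-1/2})$, and $g=(e_1-\rho1_A)/(1-m\rho^2)$, so $\norm{g}_1=O(1)$. Also $\E_Q[\ell_A\mid X_1,Y]=1$ and $\chi^2(P_A,Q)\le Cm\rho^2$. Since $m^2\le n$ and $p=n^2$, \eqref{eq:test} shows for small $c$ that $\mathrm{TV}(\bar P,Q^n)\to0$. But the targets differ by $a\rho=c(\log p)^{1/6}n^{-1/2}$, which is not $O(n^{-1/2})$. \qed

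\end{document}
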